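# The Capacity of Trainable Pauli Classifiers at Every Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum classifier whose $d$ parameters enter through $Q$ Pauli rotations is known to have VC dimension below $2d\log_2(64eQ)$. We replace this bound by an asymptotic formula that also accounts for the precision of the readout. If each parameter occurs a bounded number of times, the largest number of inputs that such a circuit can shatter with margin $\gamma$ is

$$\tfrac d2\log_2\big(d\cdot\min\{d,\log_2(2/\gamma)\}\big)+d\log_2\log_2 d+O(d),$$

uniformly for $0\le\gamma\le(\log_2 d)^{-3}$. The case $\gamma=0$ is the VC dimension. We also determine the leading term for every margin bounded away from one and every pattern of parameter reuse. For bounded reuse, one measurement shot already gives asymptotically half of the maximal VC dimension, polynomially many shots give no larger fraction, and $2^{d^\beta}$ shots give the fraction $(1+\beta)/2$ for $0<\beta\le1$.

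## 1 Introduction

A parametrized quantum circuit classifies an input by the sign of an expectation value. That value is estimated from repeated measurements, so a label is usable only if the value stays away from zero. The VC dimension counts all labelings, including those that no feasible experiment could read. How many labels can $d$ rotation angles store, and how does the answer depend on the precision of the readout?

Our starting point is Theorem 3.1 of Anonymous (2026). It bounds the VC dimension of any trainable Pauli classifier by $2d\log_2(64eQ)$, where $Q$ counts parameter occurrences. That paper exhibits architectures of linear VC dimension and leaves the tightening of its bound open. Its proof uses the sign-pattern theorem of Warren (1968), as do the pseudo-dimension bounds of Caro & Datta (2020) and Zhao et al. (2024). Such bounds do not depend on the margin.

A second approach covers the parameter space by a fine net (Du et al., 2022; Caro et al., 2022; Ohno, 2026). For bounded reuse it gives $d\log_2(d/\gamma)+O(d)$ at margin $\gamma$. Even with optimized constants, both approaches stop at the leading term $d\log_2 d$. We show that the true dependence on $1/\gamma$ is doubly logarithmic and that the leading constant moves continuously between $1/2$ and $1$.

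Capacities of order $d\log d$ are familiar from threshold networks (Maass, 1994) and boxes on the torus (Gillibert et al., 2020). The constant $1/2$ has a classical counterpart in coin weighing (Erdős & Rényi, 1963; Lindström, 1965), where it also comes from square-root cancellation.

**Contributions.**

- We prove an explicit upper bound for all architectures and margins. Reuse enters through the geometric mean of the occurrence counts rather than their sum.
- We prove matching lower bounds. For polynomially bounded reuse and margins up to $(\log_2d)^{-3}$, the two sides agree up to $O(d)$. This includes the maximal VC dimension.
- We deduce the capacity of a classifier that is read out with a given number of shots.

## 2 Background

Throughout, $\log=\log_2$, $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $\operatorname{sgn}(0)=+1$.

### 2.1 Trainable Pauli Classifier

We use the model of Anonymous (2026, Section 2.3.1). An architecture $A$ computes

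$$f_\theta(x)=\langle0|U_A(x;\theta)^\dagger\,\mathcal M_A\,U_A(x;\theta)|0\rangle,\qquad\theta\in\mathbb T^d.$$

The parameter $\theta_j$ occurs in $q_j\ge1$ gates $e^{-i\theta_jP/2}$, each generated by a Pauli word $P$. The other gates do not depend on $\theta$ and may depend on $x$ in any way. The number of qubits is unrestricted. We normalize the observable by $\|\mathcal M_A\|\le1$, which does not affect the VC dimension.

We call $q=(q_1,\dots,q_d)$ the *reuse profile*, write $\mathbf 1=(1,\dots,1)$, and set

$$Q=\sum_jq_j,\qquad g=\Big(\prod_jq_j\Big)^{1/d}\le Q/d,\qquad\Lambda=\log(4gd).$$

The entries of a trainable gate are linear in $e^{\pm i\theta_j/2}$, and each gate appears in both $U_A$ and $U_A^\dagger$. Hence $\theta\mapsto f_\theta(x)$ lies in the space $\mathcal T_q$ of real trigonometric polynomials of degree at most $q_j$ in each $\theta_j$. Its absolute value is at most one.

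### 2.2 Shattering with a Margin

Functions $P_1,\dots,P_m$ on $\mathbb T^d$ are *$\gamma$-shattered with thresholds $r_1,\dots,r_m$* if every $y\in\{\pm1\}^m$ has a witness $\theta$ such that

$$\operatorname{sgn}(P_i(\theta)-r_i)=y_i\quad\text{and}\quad|P_i(\theta)-r_i|\ge\gamma\qquad(i=1,\dots,m).$$

Thresholds are zero unless mentioned. Inputs $x_i$ are $\gamma$-shattered if the functions $\theta\mapsto f_\theta(x_i)$ are.

Let $V_\gamma(q)$ be the largest size of a $\gamma$-shattered set over all architectures with profile $q$. Then $V_0(q)$ is the maximal VC dimension. Allowing arbitrary thresholds gives the pseudo-dimension for $\gamma=0$ and the fat-shattering dimension (Kearns & Schapire, 1994) for $\gamma>0$.

The margin will enter through

$$K_\gamma=\min\{d,\log(2/\gamma)\},\qquad K_0=d.$$

## 3 Capacity Analysis

Section 3.1 states the main result and Section 3.2 describes the methods. Sections 3.3 and 3.4 treat the upper and lower bounds, and Section 3.5 treats finite-shot readout. Complete proofs are in Appendix A.

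### 3.1 Summary of Model Capacities

**Theorem 3.1 (Capacity at every margin).** *The following hold for all sufficiently large $d$.*

*(a) Fix $c>0$. If $g\le d^c$ and $0\le\gamma\le(\log d)^{-3}$, then*

$$\boxed{V_\gamma(q)=d\log g+\frac d2\log(dK_\gamma)+d\log\log d+O(d).}$$

*(b) Fix $\gamma_0\in(0,1)$. For every profile $q$ and every $0\le\gamma\le\gamma_0$,*

$$\boxed{V_\gamma(q)=d\log g+\frac d2\log(dK_\gamma)+O\big(d\log\log(4gd)\big).}$$

*The implied constants depend only on $c$ and $\gamma_0$, respectively. Both formulas remain true if arbitrary thresholds are allowed.*

**Table 1:** Maximal capacity under bounded reuse. The bound of Anonymous (2026) is $2d\log d+O(d)$ in every row.

| Margin | $V_\gamma(q)$ |
|---|---|
| $0$ (VC dimension) | $d\log d+d\log\log d+O(d)$ |
| $2^{-d^\beta}$, fixed $0<\beta\le1$ | $\frac{1+\beta}2\,d\log d+d\log\log d+O(d)$ |
| $d^{-a}$, fixed $a>0$ | $\frac12d\log d+\frac32d\log\log d+O(d)$ |
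| fixed in $(0,1)$ | $\frac12d\log d+O(d\log\log d)$ |

The upper bound in the first row can also be obtained by solving the growth-function inequality of Anonymous (2026, Proposition A.6) more carefully. The leading constants below one and the lower bounds need different arguments.

### 3.2 Proof Strategies

For the upper bound, we replace the outputs by Taylor polynomials and count the sign patterns of those. Combining local approximation with algebraic counting is an established idea (e.g. Yomdin, 1987). The gain here comes from choosing the expansion point at random. At margin zero we count critical points, following Catanese et al. (2006, Theorem 7 and Proposition 10).

For the lower bound, we apply the second moment method to products of cosines on disjoint blocks of parameters. This model resembles the tree parity machine (Barkai et al., 1990). We pass from many labelings to all labelings by the doubling argument for subset sums in finite groups (cf. Erdős & Rényi, 1965). Large margins are obtained from parity codes with disjoint recovery sets, of the kind used by Fazeli et al. (2015).

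### 3.3 Upper Bound for the Trainable Pauli Classifier

**Theorem 3.2 (Explicit upper bound).** *Let $d\ge1$ and $0\le\gamma\le1$. If an architecture with profile $q$ $\gamma$-shatters $m$ inputs with some thresholds, then*

$$m\le d\log(8gd\Lambda) \tag{1}$$

*and*

$$\boxed{m\le d\log g+\frac d2\log\big(d\,(K_\gamma+\log(2\Lambda))\big)+d\log\Lambda+14d.} \tag{2}$$

*Proof sketch.* Proposition A.1 gives (1). For (2), move a witness by a random vector whose $j$-th coordinate has size about $\sqrt{D/d}/q_j$. By Lemma A.2, the degree-$D$ Taylor polynomial at the new point recovers the output at the witness with mean squared error at most $2^{-D}$. For $D$ of order $\log(2/\gamma)+\log(m/d)$, almost all signs are recovered. One expansion point therefore serves a fraction at least $(Cg\sqrt{d/D})^{-d}$ of all labelings. By Warren's theorem it serves at most $(CDm/d)^d$ of them. Proposition A.3 compares the two counts. □

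### 3.4 Lower Bounds from Block Cosine Functions

A *$k$-block cosine function* has the form

$$P(\theta)=\prod_{b=1}^k\cos\Big(\varphi_b+\sum_{j\in B_b}a_j\theta_j\Big),\qquad a_j\in\{-1,0,1\}, \tag{3}$$

where $B_1,\dots,B_k$ are disjoint sets of parameter indices. The input supplies the phases $\varphi_b$ and the coefficients $a_j$.

**Theorem 3.3 (Lower bounds).** *Fix $\gamma_0\in(0,1)$. For all sufficiently large $d$ and every profile $q$,*

$$\boxed{V_\gamma(q)\ge d\log g+\frac d2\log(dK_\gamma)+\begin{cases}d\log\log d-O(d),&0\le\gamma\le(\log d)^{-3},\\-O(d\log\log d),&0\le\gamma\le\gamma_0.\end{cases}}$$

*The architectures can be chosen to measure a single Pauli $Z$.*

*Proof sketch.* Random functions of the form (3) realize many labelings of about $\frac d2\log(dk)+d\log\log d$ inputs (Proposition A.6). Their typical size is $2^{-\Theta(k)}$, so we can afford $k=\Theta(K_\gamma)$ blocks. A further $O(d/\log d)$ parameters supply the missing labelings (Proposition A.7). A code of rate close to one then allows repeated evaluation without parameter reuse, which raises the margin (Proposition A.8). Finally, phase estimation reads $\log q_j-O(1)$ additional bits from $\theta_j$ (Lemma A.9). □

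### 3.5 Capacity with Finitely Many Shots

Suppose that the observable has eigenvalues $\pm1$ and that the classifier returns the majority of $S$ independent shots, with $S$ odd. The *$S$-shot capacity* is the largest $m$ for which some architecture with profile $q$ and some $m$ inputs have the following property: every labeling has a parameter vector that returns each label with probability at least $2/3$.

**Corollary 3.4 (Finite-shot capacity).** *Replace $K_\gamma$ by $\min\{d,\log(2S)\}$. Then the $S$-shot capacity satisfies formula (b) of Theorem 3.1 for all odd $S$. It satisfies formula (a) if $g\le d^c$ and $S\ge4(\log d)^6$.*

## 4 Conclusion

We determined the maximal capacity of trainable Pauli classifiers across the range from single-shot readout to exact evaluation. To leading order, a parameter stores $\frac12\log d$ bits, plus $\log q_j$ bits from its reuse, plus $\frac12\log K_\gamma$ bits from the precision of the readout. The $O(d\log d)$ bound for bounded reuse thus has the right order, and the optimal leading constant is one. Reaching that constant requires $2^{d^{1-o(1)}}$ shots.

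## 5 Limitations and Future Directions

The lower bounds are existence results for large $d$. They use the freedom of the model to choose the encoding, and they say nothing about finding the parameters by training. We have not determined the linear term in Theorem 3.1(a), or the second-order term at constant margin. We also leave open the leading constant of the VC dimension at a fixed number of qubits. For one qubit and $q=\mathbf 1$, it lies between $1/2$ and $1$ by (1) and the remark after Proposition A.7.

## A Proofs

Appendix A.1 proves the upper bound and Appendix A.2 the lower bounds. Appendix A.3 combines them. We use three classical results.

- **Bernstein's inequality** (Zygmund, 1959). A univariate trigonometric polynomial $P$ of degree at most $n$ satisfies $\|P'\|_\infty\le n\|P\|_\infty$.
- **Warren's bound** (Warren, 1968; Goldberg & Jerrum, 1995). If $m\ge d$ and $D\ge1$, then $m$ real polynomials of degree at most $D$ on $\mathbb R^d$ realize at most $(8eDm/d)^d$ sign conditions in $\{-1,0,1\}^m$.
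- **The multihomogeneous Bézout bound** (Morgan & Sommese, 1987). Split $n$ complex variables into groups of sizes $n_1,\dots,n_s$. If $n$ polynomials each have degree at most $e_k$ in the $k$-th group, they have at most $n!\prod_k(e_k^{n_k}/n_k!)$ isolated common zeros.

### A.1 Upper Bound

We first count labelings without a margin. We then prove the approximation lemma and use it to count labelings with a margin.

**Proposition A.1 (Growth function).** *For $P_1,\dots,P_m\in\mathcal T_q$, the vector $(\operatorname{sgn}P_i(\theta))_{i\le m}$ takes at most $(2g)^d\,m(m+1)\cdots(m+d-1)$ values.*

*Proof.* Choose one witness for each sign vector. After adding a small positive constant to every $P_i$, we may assume that no $P_i$ vanishes at a witness.

We next arrange that all critical points of $F=\sum_i\ln|P_i|$, on the set where $\prod_iP_i\ne0$, are nondegenerate. Add $\sum_j(u_j\cos\theta_j+u_j'\sin\theta_j)$ to $P_1$, and regard $\nabla_\theta F$ as a function of $(\theta,u,u')$. At a point with $\theta=\theta^0$, its derivative along the perturbation $\sin(\theta_j-\theta_j^0)$ is the $j$-th unit vector divided by the value of the perturbed $P_1$. The function is therefore a submersion. By parametric transversality, zero is a regular value of $\theta\mapsto\nabla_\theta F$ for almost every $(u,u')$. Fix such a pair, small enough to preserve all signs at the witnesses.

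For each of our sign vectors $y$, the function $\prod_i|P_i|$ has a positive maximum on the compact set $\{\theta:y_iP_i(\theta)\ge0\text{ for all }i\}$. All inequalities are strict at a maximizer. So the maximizer is a critical point of $F$ with sign vector $y$, and it suffices to count critical points.

Put $z_j=e^{i\theta_j}$ and $\lambda_1=1$, and consider the system

$$\lambda_iP_i-P_1=0\quad(2\le i\le m),\qquad\sum_{i=1}^m\lambda_i\,\partial_jP_i=0\quad(1\le j\le d).$$

After multiplication by $\prod_jz_j^{q_j}$, these are $m+d-1$ polynomial equations. They have degree at most $2q_j$ in $z_j$ and degree at most one in the group $(\lambda_2,\dots,\lambda_m)$.

Each critical point gives a solution with $\lambda_i=P_1/P_i$. Near this solution, $\theta\in\mathbb C^d$ is a holomorphic coordinate for $z$. The first equations determine $\lambda$, and the others become $P_1\sum_i\nabla P_i/P_i=0$. Their Jacobian at the solution is $P_1$ times the Hessian of $F$, so the solution is isolated. The Bézout bound allows at most $\frac{(m+d-1)!}{(m-1)!}\prod_j2q_j$ such solutions. □

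For $c\in\mathbb T^d$, let $T_c^DP$ denote the Taylor polynomial of total degree at most $D$ of $w\mapsto P(c+w)$ at $w=0$.

**Lemma A.2 (Expansion at a random point).** *Let $P\in\mathcal T_q$ satisfy $\|P\|_\infty\le1$. Let $\theta\in\mathbb T^d$, let $D\ge1$ be an integer, and put $\eta=\frac16\sqrt{D/d}$. If $\delta$ is uniform on $\prod_j[-\eta/q_j,\eta/q_j]$, then*

$$\mathbb E\,\big|P(\theta)-(T^D_{\theta+\delta}P)(-\delta)\big|^2\le2^{-D}.$$

*Proof.* Define the entire function

$$H(t)=P(\theta+t\delta)=\sum_{\alpha\in\mathbb N_0^d}\frac{\partial^\alpha P(\theta)}{\alpha!}(t\delta)^\alpha.$$

Repeated use of Bernstein's inequality gives $|\partial^\alpha P(\theta)|\le\prod_jq_j^{\alpha_j}$. Condition on the values $|\delta_j|$, so that the signs $\varepsilon_j$ of the $\delta_j$ are independent and uniform. Group the terms by the set $J$ of indices at which $\alpha_j$ is odd. This gives

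$$H(t)=\sum_{J\subseteq\{1,\dots,d\}}c_J\prod_{j\in J}\varepsilon_j,\qquad|c_J|\le\sinh(|t|\eta)^{|J|}\cosh(|t|\eta)^{d-|J|}.$$

The sign monomials are orthonormal. Hence, for every $t\in\mathbb C$,

$$\mathbb E|H(t)|^2\le\big(\sinh^2(|t|\eta)+\cosh^2(|t|\eta)\big)^d=\cosh(2|t|\eta)^d\le e^{2|t|^2\eta^2d}. \tag{4}$$

Write $H(1+s)=\sum_nb_ns^n$. Then $P(\theta)=\sum_n(-1)^nb_n$, and $(T^D_{\theta+\delta}P)(-\delta)$ is the part of this sum with $n\le D$. By Cauchy–Schwarz and Parseval,

$$\Big|\sum_{n>D}(-1)^nb_n\Big|^2\le4^{-D}\sum_n4^n|b_n|^2=\frac{4^{-D}}{2\pi}\int_0^{2\pi}|H(1+2e^{i\phi})|^2\,d\phi.$$

By (4) with $|t|\le3$, the expectation is at most $4^{-D}e^{D/2}\le2^{-D}$. □

**Proposition A.3 (Counting with a margin).** *Let $0<\gamma\le1$ and $m\ge d$. Suppose that $P_1,\dots,P_m\in\mathcal T_q$ are bounded by one and $\gamma$-shattered with thresholds $r_i$. Put $\kappa=m/d$ and $D=\lceil\log(2\kappa^2/\gamma^2)\rceil$. Then*

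$$2^\kappa\le2^{12}g\kappa\sqrt{d\min\{d,D\}}.$$

*Proof.* Proposition A.1, applied to the $P_i-r_i$, gives $2^\kappa\le4gd\kappa$. This settles the case $D>d$, so assume $D\le d$. Then $\eta\le1/6$, and the box in Lemma A.2 embeds in $\mathbb T^d$ with relative volume $(\eta/(\pi g))^d$.

Fix a witness $\theta^y$ for each labeling $y$. Say that $c\in\mathbb T^d$ *serves* $y$ if $c=\theta^y+\delta$ with $\delta$ in the box, and

$$|P_i(\theta^y)-(T_c^DP_i)(-\delta)|<\gamma$$

holds for all but at most $m/\kappa^2$ indices $i$.

For uniform $\delta$, Lemma A.2 shows that each index fails with probability at most $2^{-D}\gamma^{-2}\le1/(2\kappa^2)$. By Markov's inequality, a uniform $c\in\mathbb T^d$ serves $y$ with probability at least $\frac12(\eta/(\pi g))^d$. Some $c$ therefore serves at least $2^{m-1}(\eta/(\pi g))^d$ labelings.

Each of these labelings lies within Hamming distance $m/\kappa^2$ of a sign vector of the polynomials $T_c^DP_i-r_i$. By Warren's bound there are at most $(8eD\kappa)^d$ such sign vectors. A Hamming ball of radius $m/\kappa^2$ has at most $(e\kappa^2)^{d/\kappa}\le4^d$ points. Thus

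$$2^m\le2\Big(\frac{32\pi e\,gD\kappa}{\eta}\Big)^d\le\big(384\pi e\,g\kappa\sqrt{dD}\big)^d,$$

and $384\pi e<2^{12}$. □

*Proof of Theorem 3.2.* Both bounds exceed $d$, so assume $\kappa=m/d\ge1$. Proposition A.1 gives $\kappa-\log\kappa\le\Lambda$.

Put $\kappa_0=\Lambda+\log(2\Lambda)$. Since $\Lambda\ge2$, we have $\kappa_0\le2\Lambda$, and hence $\kappa_0-\log\kappa_0\ge\Lambda$. The function $t-\log t$ is strictly increasing for $t\ge2$. It follows that $\kappa\le\kappa_0\le2\Lambda$, which proves (1).

For $\gamma=0$, (2) follows from (1). For $\gamma>0$, the degree in Proposition A.3 satisfies $D\le2\log(2/\gamma)+2\log\kappa$. Therefore

$$\min\{d,D\}\le2\big(K_\gamma+\log(2\Lambda)\big).$$

Taking logarithms in Proposition A.3 and using $\log\kappa\le1+\log\Lambda$ gives (2). □

### A.2 Lower Bounds

Lemma A.4 collects the circuit constructions. Lemma A.5 and Propositions A.6 and A.7 treat small margins for $q=\mathbf 1$. Proposition A.8 treats large margins, and Lemma A.9 adds reuse.

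Let $R(\theta)$ be the tensor product of $Q$ one-qubit gates, consisting of $q_j$ copies of $\operatorname{diag}(1,e^{i\theta_j})$ for each $j$. Up to a global phase, this is a layer of $R_z$ rotations. Let $\mathcal P_q$ be the set of functions

$$\theta\mapsto\langle\psi|R(\theta)^\dagger BR(\theta)|\psi\rangle,\qquad\|\psi\|=1,\quad B=B^\dagger,\quad\|B\|\le1.$$

Let $W_\gamma(q)$ be the largest size of a $\gamma$-shattered subset of $\mathcal P_q$.

Every finite list of functions in $\mathcal P_q$ is the list of outputs of a single architecture on $Q+1$ qubits. An input-dependent gate prepares $\psi$, and the layer $R(\theta)$ follows. A second input-dependent gate extends the isometry

$$|v\rangle|0\rangle\mapsto\sqrt{(I+B)/2}\,|v\rangle|0\rangle+\sqrt{(I-B)/2}\,|v\rangle|1\rangle,$$

and $Z$ is measured on the last qubit. Hence $V_\gamma(q)\ge W_\gamma(q)$.

**Lemma A.4 (Realizable functions).**

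1. *For $a\in\{-1,0,1\}^d$, the function $\cos(\varphi+a\cdot\theta)$ lies in $\mathcal P_{\mathbf 1}$ and uses only the qubits with $a_j\ne0$.*
2. *Let $P_1,\dots,P_s\in\mathcal P_{\mathbf 1}$ use disjoint sets of qubits, and let $G:\{\pm1\}^s\to\{\pm1\}$. If $\xi_1,\dots,\xi_s$ are independent signs with means $P_i(\theta)$, then $\theta\mapsto\mathbb EG(\xi)$ lies in $\mathcal P_{\mathbf 1}$. In particular, all functions (3) lie in $\mathcal P_{\mathbf 1}$.*
3. *If $P\in\mathcal P_{\mathbf 1}$, then $P(q_1\theta_1,\dots,q_d\theta_d)$ lies in $\mathcal P_q$.*
4. *For measurable $h:\mathbb T\to[-1,1]$, the function $\frac1{2\pi}\int h(t)F_{q_j}(\theta_j-t)\,dt$ lies in $\mathcal P_q$. Here $F_n(u)=\frac{\sin^2((n+1)u/2)}{(n+1)\sin^2(u/2)}$ is the Fejér kernel.*

*Proof.* (1) For $a=0$, take $B=(\cos\varphi)I$. Otherwise, let $u$ and $v$ be the indicator strings of $\{j:a_j=-1\}$ and $\{j:a_j=1\}$. On the qubits in the support of $a$, take $\psi=(|u\rangle+e^{i\varphi}|v\rangle)/\sqrt2$ and $B=|u\rangle\langle v|+|v\rangle\langle u|$.

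(2) Take the tensor product of the states and $B=\sum_\xi G(\xi)\bigotimes_i\frac{I+\xi_iB_i}2$. The tensor products in this sum are positive semidefinite and add up to $I$, so $\|B\|\le1$.

(3) Replace the basis states of qubit $j$ by $|0^{q_j}\rangle$ and $|1^{q_j}\rangle$.

(4) This is standard phase estimation. With $n=q_j$, put $\psi_t=(n+1)^{-1/2}\sum_{l=0}^ne^{ilt}|1^l0^{n-l}\rangle$. Take $\psi=\psi_0$ and $B=\frac{n+1}{2\pi}\int h(t)|\psi_t\rangle\langle\psi_t|\,dt$. For $h\equiv1$ this operator is a projection, so $\|B\|\le1$ in general. Finally, $(n+1)|\langle\psi_t|\psi_{\theta_j}\rangle|^2=F_n(\theta_j-t)$. □

For uniform $\varphi\in\mathbb T$ and uniform $a\in\{\pm1\}^n$, define

$$\rho_n(\delta)=\mathbb E\big[\operatorname{sgn}\cos(\varphi)\,\operatorname{sgn}\cos(\varphi+a\cdot\delta)\big],\qquad\delta\in\mathbb T^n.$$

The Fourier series of the square wave gives

$$\rho_n(\delta)=\sum_{h\ge1\text{ odd}}w_h\prod_{j=1}^n\cos(h\delta_j),\qquad w_h=\frac8{\pi^2h^2},\qquad\sum_hw_h=1. \tag{5}$$

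**Lemma A.5 (Moments of the correlation).** *For uniform $\delta\in\mathbb T^n$ and real $s\ge1$,*

$$\mathbb E|\rho_n(\delta)|^s\le\min\Big\{\Big(\frac2{\pi s}\Big)^{n/2},\ \Big(\frac{20\sqrt n}s\Big)^n\Big\}.$$

*Proof.* We use the inequality $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$. It gives $\mathbb E|\cos(h\delta_j)|^s\le\sqrt{2/(\pi s)}$. Jensen's inequality in (5) then proves the first bound.

Let $r$ be the Euclidean distance from $\delta$ to $(\pi\mathbb Z)^n$. We claim that

$$1-|\rho_n(\delta)|\ge\min\{r,1\}/15. \tag{6}$$

If $0<r\le1$, there are at least $1/(3r)$ odd integers $h\in[1,1/r]$. Each of them satisfies

$$1-\prod_j|\cos(h\delta_j)|\ge1-e^{-h^2r^2/2}\ge h^2r^2/4.$$

Hence (5) gives $1-|\rho_n|\ge2r/(3\pi^2)\ge r/15$. If $r>1$, the term $h=1$ gives $1-|\rho_n|\ge w_1(1-e^{-1/2})>1/15$. This proves (6).

Next we show that, for all $u>0$,

$$\Pr\big[|\rho_n|\ge e^{-u}\big]\le(20u/\sqrt n)^n. \tag{7}$$

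- For $u<1/15$, the event implies $r\le15u$ by (6). The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. So the probability is at most $(15u\sqrt{2e/(\pi n)})^n\le(20u/\sqrt n)^n$.
- For $1/15\le u\le n/2$, apply Markov's inequality and the first bound with $s=n/(2u)$. The probability is at most $(4eu/(\pi n))^{n/2}$, which suffices because $u\le15u^2$.
- For $u>n/2$, the right side of (7) exceeds one.

Integrating (7) gives

$$\mathbb E|\rho_n|^s=\int_0^\infty se^{-su}\Pr\big[|\rho_n|\ge e^{-u}\big]\,du\le\Big(\frac{20}{\sqrt n}\Big)^n\frac{n!}{s^n}\le\Big(\frac{20\sqrt n}s\Big)^n.\qquad\square$$

**Proposition A.6 (Collision probability).** *Let $N$ be sufficiently large and $1\le k\le N$. Partition $N$ parameters into $k$ nonempty blocks of size at most $\lceil N/k\rceil$, and set*

$$m=\big\lfloor N\big(\tfrac12\log(Nk)+\log\log N-16\big)\big\rfloor.$$

*Draw $P_1,\dots,P_m$ of the form (3), with all phases and all coefficients $a_j\in\{\pm1\}$ independent and uniform. Let $\nu$ be the distribution of $(\operatorname{sgn}P_i(\theta))_i$ for uniform $\theta\in\mathbb T^N$. Then $\chi=2^m\sum_y\nu(y)^2$ satisfies $\mathbb E\chi\le2$.*

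*Proof.* For independent uniform $\theta,\theta'$ we have

$$\chi=\mathbb E_{\theta,\theta'}\prod_i\big(1+\operatorname{sgn}P_i(\theta)\operatorname{sgn}P_i(\theta')\big).$$

Average over the $P_i$ and put $\delta=\theta'-\theta$. Since the blocks are independent,

$$\mathbb E\chi=\mathbb E_\delta\Big(1+\prod_b\rho_{|B_b|}(\delta_{B_b})\Big)^m=1+\sum_{s=1}^m\binom ms\prod_b\mathbb E\,\rho_{|B_b|}^s. \tag{8}$$

For large $N$ we have $\frac13N\log N\le m\le2N\log N$, uniformly in $k$.

First let $s\le m/256$. We claim that $\log\binom ms\le\frac N4\log(\pi s/2)$. For $s\le\sqrt N$, the left side is $O(\sqrt N\log N)$, so the claim holds for large $N$. For $s>\sqrt N$,

$$\log\binom ms\le\frac{\log(256e)}{256}\,m\le\frac N8\log N\le\frac N4\log s.$$

By the first bound of Lemma A.5, these terms of (8) add up to at most $\sum_{s\ge1}(\pi s/2)^{-N/4}$. This is at most $1/2$ for large $N$.

For $s>m/256$, use the second bound and $|B_b|\le2N/k$. These terms add up to at most

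$$2^m\Big(\frac{5120\sqrt{2N/k}}m\Big)^N\le\Big(\frac{\sqrt{Nk}\,\log N}{2^{16}}\cdot\frac{15360\sqrt2}{\sqrt{Nk}\,\log N}\Big)^N\le\frac12.\qquad\square$$

**Proposition A.7 (Small margins).** *Let $d$ be sufficiently large and $0<\gamma\le(\log d)^{-3}$. Let $k$ be an integer with $1\le k\le\min\{d/2,\lceil\frac1{24}\log(1/\gamma)\rceil\}$. Then there is a $\gamma$-shattered family of at least*

$$\frac d2\log(dk)+d\log\log d-O(d)$$

*$k$-block cosine functions in $d$ parameters. The implied constant is absolute.*

*Proof.* Reserve $t=\lceil33d/\log d\rceil$ parameters, and apply Proposition A.6 with $N=d-t$. The resulting $m$ has the required size, and $m\le2d\log d$.

**Step 1: Many labelings have margin $\gamma$.** For uniform $\varphi$, let $\tau$ be $2/\pi$ times the distance from $\varphi$ to the nearest zero of the cosine. Then $\tau$ is uniform on $[0,1]$ and $|\cos\varphi|\ge\tau$, so $\mathbb E|\cos\varphi|^{-3/4}\le4$. The probability $p=\Pr[|P_i(\theta)|<\gamma]$ does not depend on $\theta$, and Markov's inequality gives

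$$p\le4^k\gamma^{3/4}\le4\gamma^{2/3}\le4/(\log d)^2.$$

Let $\Omega$ be the set of $\theta$ with $|P_i(\theta)|\ge\gamma$ for all $i$, and let $\mu$ be its relative volume. Then $\mathbb E\mu=(1-p)^m$.

Let $Y$ be the set of sign vectors attained on $\Omega$, and put $\alpha=|Y|/2^m$. Cauchy–Schwarz gives $\mu\le\nu(Y)\le\sqrt{\alpha\chi}$. A second application gives

$$(1-p)^{2m}\le\mathbb E\alpha\cdot\mathbb E\chi\le2\,\mathbb E\alpha.$$

Since $1-p\ge4^{-p}$ for $p\le1/2$, we can fix the $P_i$ so that

$$\alpha\ge2^{-4pm-1}\ge2^{-32d/\log d-1}.$$

**Step 2: All labelings have margin $\gamma$.** Regard $\{\pm1\}^m$ as a group under coordinatewise multiplication. If a set $Y'$ misses a fraction $u$ of the group, then $Y'\cup vY'$ misses a fraction $u^2$ on average over $v$.

Applying this $t$ times, we find $v^1,\dots,v^t$ such that the translates of $Y$ by all subproducts of these vectors miss a fraction at most $(1-\alpha)^{2^t}$. For large $d$ we have $\alpha2^t\ge m$. The fraction is then at most $e^{-m}<2^{-m}$, so nothing is missed.

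Add $\sum_{l=1}^t\frac{1-v_i^l}2\theta_{N+l}$ to the argument of the first cosine of $P_i$. Changing $\theta_{N+l}$ from $0$ to $\pi$ multiplies $P_i$ by $v_i^l$. Every labeling is therefore attained with margin $\gamma$. □

*Remark.* This construction can be run on $k$ unentangled qubits with observable $Z^{\otimes k}$. Qubit $b$ receives $R_y(\varphi_b)$ and the gates $R_y(\pm\theta_j)$ for $j\in B_b$, where the input selects the minus sign by conjugation with $Z$. The reserved parameters take only the values $0$ and $\pi$. They act last on the first qubit, as $R_y$ if $v_i^l=-1$, and otherwise as $R_z$ after a change of basis.

**Proposition A.8 (Large margins).** *For sufficiently large $d$,*

$$W_{1-1/d}(\mathbf 1)\ge\frac d2\log d-O(d\log\log d).$$

*Proof.* Put $\lambda=\log d$. Choose an odd integer $\omega\in[2\lambda^7,2\lambda^7+2]$ and, by Bertrand's postulate, a prime $r\in[\omega\lambda,2\omega\lambda+2]$. Set $d'=\lfloor d/(r^2+\omega r)\rfloor$.

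Since $\lambda^{-3}\le(\log d')^{-3}$, Proposition A.7 with $k=1$ gives $m'\ge\frac{d'}2\log d'-O(d')$ single cosines $P_i$ in $d'$ variables that are $\lambda^{-3}$-shattered.

Fix $\omega$ parallel classes of lines in the plane $\mathbb F_r^2$. For each $j\le d'$, introduce a parameter $\theta_{j,z}$ for each point $z$ and a parameter $\theta_{j,\ell}$ for each of the $\omega r$ chosen lines $\ell$. This uses at most $d$ parameters. For $z\in\ell$, define the linear forms

$$\sigma_j^{z,\ell}=\theta_{j,\ell}-\sum_{z'\in\ell\setminus\{z\}}\theta_{j,z'}.$$

Two lines through $z$ meet only in $z$. For fixed $z$, the forms $\sigma_j^{z,\ell}$ therefore have pairwise disjoint supports as $j$ and $\ell$ vary. So for fixed $z$ and $i$, the $\omega$ functions $P_i(\sigma^{z,\ell})$ are cosines with coefficients in $\{-1,0,1\}$ on disjoint sets of parameters. By Lemma A.4, their expected majority $G_{z,i}$ lies in $\mathcal P_{\mathbf 1}$.

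Let labels $y_{z,i}$ be given. For each $z$, choose $(\theta_{j,z})_j$ to be a witness for $(y_{z,i})_i$. Set $\theta_{j,\ell}=\sum_{z\in\ell}\theta_{j,z}$, so that $\sigma_j^{z,\ell}=\theta_{j,z}$. Hoeffding's inequality gives

$$y_{z,i}G_{z,i}(\theta)\ge1-2e^{-\omega\lambda^{-6}/2}\ge1-2e^{-\lambda}\ge1-1/d.$$

We have shattered $r^2m'$ functions. The claim follows from $r^2d'=d-O(d/\lambda)$ and $\log d'=\lambda-O(\log\lambda)$. □

**Lemma A.9 (Gain from reuse).** *Let $\gamma_0\in(0,1)$ and $L=1+\lceil2/(1-\gamma_0)\rceil$. For $0\le\gamma\le\gamma_0$,*

$$W_\gamma(q)\ge W_\gamma(\mathbf 1)+d\log g-d\log(2L).$$

*Proof.* Take a largest $\gamma$-shattered family in $\mathcal P_{\mathbf 1}$ and substitute $q_j\theta_j$ for $\theta_j$, using Lemma A.4(3). Put

$$b_j=\max\{0,\lfloor\log(q_j/L)\rfloor\}\ge\log q_j-\log(2L),\qquad c_{j,l}=2\pi Ll/q_j\quad(0\le l<2^{b_j}).$$

If $\vartheta\in[-\pi,\pi]^d$ is a witness for the original family, then $\theta_j=c_{j,l_j}+\vartheta_j/q_j$ is a witness for the substituted family, for every choice of $l_1,\dots,l_d$. We add functions that read the bits of the $l_j$.

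Suppose $b_j\ge1$. The open arcs of radius $\pi L/q_j$ around the $c_{j,l}$ are disjoint, because $L2^{b_j}\le q_j$. For each bit position, let $h$ equal $\pm1$ on the $l$-th arc according to that bit of $l$, and zero outside the arcs. Add the corresponding function from Lemma A.4(4).

The function $h$ is constant within distance $\tau=\pi(L-1)/q_j$ of $\theta_j$. The probability density $F_{q_j}/2\pi$ is at most $\pi/(2(q_j+1)u^2)$ at $u\in[-\pi,\pi]$. Its mass outside $(-\tau,\tau)$ is therefore at most $\pi/((q_j+1)\tau)\le1/(L-1)$.

The new function thus has the sign prescribed by the bit, with margin at least $1-2/(L-1)\ge\gamma_0$. All $\sum_jb_j$ bits can be chosen freely and independently of $\vartheta$. □

*Proof of Theorem 3.3.* Since $V_\gamma\ge W_\gamma$, Lemma A.9 reduces the claim to a bound on $W_\gamma(\mathbf 1)$. For the first case of the theorem we apply that lemma with $\gamma_0=1/2$.

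For $0<\gamma\le(\log d)^{-3}$, apply Proposition A.7 with the largest admissible $k$, which satisfies $k\ge K_\gamma/48$. For $\gamma=0$, use the family obtained for $\gamma=2^{-d}$. For $(\log d)^{-3}<\gamma\le\gamma_0$, we have $K_\gamma=O(\log\log d)$ and, for large $d$, $\gamma\le1-1/d$. Proposition A.8 then gives the claim. □

### A.3 Main Theorem and Finite-Shot Capacity

*Proof of Theorem 3.1.* Theorem 3.3 gives both lower bounds with zero thresholds. The upper bounds follow from (2), which allows arbitrary thresholds.

In case (a), we have $\log\Lambda=\log\log d+O(1)$ and $K_\gamma\ge\log\log d$. Hence $K_\gamma+\log(2\Lambda)=O(K_\gamma)$, and (2) takes the stated form.

In case (b), $K_\gamma\ge1$ gives

$$\log\big(K_\gamma+\log(2\Lambda)\big)\le\log K_\gamma+\log\big(1+\log(2\Lambda)\big).$$

So (2) exceeds $d\log g+\frac d2\log(dK_\gamma)$ by $O(d\log\Lambda)$. □

*Proof of Corollary 3.4.* One shot returns the label $y$ with probability $(1+yf_\theta(x))/2$. The success probability of the majority is increasing in $yf_\theta(x)$ and equals $1/2$ at zero. The $S$ outcomes are within total variation distance $S|f_\theta(x)|/2$ of fair coins. Success probability $2/3$ therefore requires margin at least $1/(3S)$.

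Conversely, margin $2/\sqrt S$ suffices by Hoeffding's inequality. Margin $1/3$ also suffices, since an odd majority is then at least as reliable as one shot.

The architectures of Theorem 3.3 have outcomes $\pm1$. We can thus use the upper bound at $\gamma=1/(3S)$ and the lower bound at $\gamma=\min\{1/3,2/\sqrt S\}$. For both values, $K_\gamma$ is within an absolute constant factor of $\min\{d,\log(2S)\}$, which changes the formulas by $O(d)$. Both values are at most $(\log d)^{-3}$ when $S\ge4(\log d)^6$. □
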